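# Robust k-means within a factor 2.85+ε, with no extra centers or outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust k-means asks for $k$ centers in $\mathbb R^d$ that minimize the sum of squared distances of $n$ given points, after the $z$ farthest points are discarded. Deshpande, Kacham and Pratap [9] find a 5-approximation that discards $\delta n$ additional points, in time exponential in $k$.

For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(2.85+\varepsilon)$-approximation that uses $k$ centers and discards exactly $z$ points. The best published ratio under these constraints is $9+\varepsilon$ [12]. If $\delta n$ additional points may be discarded, our centers can be computed in time $d\cdot\mathrm{poly}(k/\delta)$, independent of $n$.

## 1 Introduction

A few distant points can determine the optimal k-means clustering of a large data set. The standard remedy is to leave a prescribed number of points out of the objective. Given a multiset $X\subseteq\mathbb R^d$ of $n$ points and a set $C$ of centers, let
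$$\phi_z(C)=\min_{X'\subseteq X,\ |X'|=n-z}\ \sum_{j\in X'}\min_{a\in C}\|j-a\|^2 .$$
The *robust k-means* problem is to minimize $\phi_z(C)$ subject to $|C|\le k$.

The main theorem of [9] samples $O(k/\delta)$ points, some $k$ of which give a 5-approximation with $z+\delta n$ outliers. Those $k$ are found by exhaustive search. We lower the ratio and remove both the search and the additional outliers. There are two difficulties.

**Squared distances:** A rounding algorithm typically serves a point by a center three steps away: from the point to its fractional center, then to another point of that center, then to an open center. This can multiply the squared distance by 9. However, three steps of a stationary reversible random walk in Euclidean space multiply the mean squared distance by at most 3 [3]. We close fractional centers by a rule that imitates such a walk.

**Two exact budgets:** Randomized rounding preserves the numbers of centers and outliers only in expectation. Keeping even one additional point can be arbitrarily expensive, so a small relative error is not enough. We measure the errors in a norm defined by the instance, in which small errors are cheap to repair.

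## 2 Our results

Theorem 1 gives ratio $2.85+\varepsilon$ in polynomial time, for all $k$, $z$ and $d$. Corollary 7 gives the same ratio in sublinear time with the outlier slack allowed in [9]. Algorithm 1 outlines the method, and Table 1 compares it with earlier work. The results are theoretical: the exponents depend on $\varepsilon$, and we report no experiments.

| Result | Ratio | Centers | Outliers | Running time |
|---|---|---|---|---|
| Theorem 1 | $2.85+\varepsilon$ | $k$ | $z$ | polynomial |
| Corollary 7 | $2.85+\varepsilon$ | $k$ | $z+\delta n$ | $d\cdot\mathrm{poly}(k/\delta)$ |
| [9] | $5$ | $k$ | $z+\delta n$ | $nd\cdot2^{O(k\log(1/\delta))}$ |
| [10] | $O(1/\varepsilon)$ | $k$ | $(1+\varepsilon)z$ | polynomial |
| [13] | $53.002+\varepsilon$ | $k$ | $z$ | polynomial |
| [12] | $9+\varepsilon$ | $k$ | $z$ | polynomial |
| [6] | $11/3+\varepsilon$ | $k$ | only $z=0$ | polynomial |

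Table 1: Guarantees for fixed $\varepsilon$. The results of [12, 13] hold in general metrics, whereas ours need Euclidean distances.

## 3 Related work

Charikar et al. [7] gave a bicriteria algorithm for k-median with outliers, and Chen [8] gave the first constant factor respecting both budgets. For k-means, the first such factor is due to Krishnaswamy, Li and Sandeep [13], and Jiang [12] recently improved it to $9+\varepsilon$. The sampling algorithms of [4, 9, 10] relax at least one budget. Without outliers, Anand et al. [1] obtain $3+\ln2+\varepsilon$ in Euclidean space, and Byrka et al. [6] obtain $11/3+\varepsilon$.

Our rounding builds on Byrka et al. [5]. They introduced the process that opens each center at a rate equal to its fractional value and closes each at rate one. They also introduced the potential that weights pending assignments more heavily than settled ones. In their process a center is closed by its nearest neighbors. We use a different rule (Lemma 2), motivated by Ball's Markov type inequality [3], and a different way to control the budgets (Lemma 5).

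Lemma 4 is the iterative rounding of [13], adapted to settled assignments. Removing a constant number of extra centers through a stability dichotomy follows [2, 14]. Our version (Lemma 6) uses radii in the style of Mettu and Plaxton [16]. It takes from [12] the ideas of dynamic programming over cells and of exchanging inliers for outliers concentrated in a few cells. We add a random choice of cells, which brings the loss in this step down to $5/2$.

**Algorithm 1** Robust k-means with exact budgets

```
Input: X, k, z, ε.          Output: at most k centers.
Let c = c(ε) be the constant of Lemma 5. If k ≤ c, search exhaustively.
1. Solve the LP relaxation with k − c centers and z outliers.
2. Apply random opening and closing moves            (Lemmas 2, 3, 5).
3. Round what remains and repair both budgets        (Lemmas 4, 5).
4. Separately, run the cell algorithm                (Lemma 6).
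5. Repeat, and return the best solution with at most k centers.
```

## 4 Analysis of the algorithm

**Notation:** Let $\mathcal F\supseteq X$ be a finite set of candidate centers in $\mathbb R^d$. Let $\mathrm{OPT}=\mathrm{OPT}_k$ be the minimum of $\phi_z(C)$ over $C\subseteq\mathcal F$ with $|C|\le k$. We assume $\mathrm{OPT}>0$, since otherwise the $k$ most frequent locations are optimal. Put $\alpha=2.85$ and let $\varepsilon$ be sufficiently small. We write $y(S)=\sum_{i\in S}y_i$.

A *fractional solution* has $0\le x_{ij}\le y_i$ and $\sum_i x_{ij}\le1$, for $i\in\mathcal F$ and $j\in X$. It *opens* $\sum_i y_i$, *discards* $n-\sum_{i,j}x_{ij}$, and *costs* $\sum_{i,j}x_{ij}\|i-j\|^2$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that, with probability at least $1-1/n$, finds $C\subseteq\mathcal F$ with $|C|\le k$ and*
$$\phi_z(C)\le(2.85+\varepsilon)\,\mathrm{OPT}.$$
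*The same holds when the centers may be arbitrary points of $\mathbb R^d$.*

**Remark 1.** The theorem makes no assumption on the cluster sizes or on $z/n$. Its ratio is below the best published one even for $z=0$.

The rounding works with *states*. A state consists of:

- a set $Z\subseteq\mathcal F$ of open centers;
- *pending* values $0\le x_{ij}\le y_i$;
- for each point $j$, a nonnegative *settled* measure $w_j$ on $Z\cup\{\bot\}$, where $\bot$ means discarded.

With $s_j=\sum_i x_{ij}$, we require $w_j$ to have total mass $\eta_j=1-s_j$. Define
$$A_j=\sum_i x_{ij}\|i-j\|^2,\qquad B_j=\sum_{a\in Z}w_j(a)\|a-j\|^2,$$
$$A=\sum_jA_j,\quad B=\sum_jB_j,\quad Y=\sum_iy_i,\quad \Omega=\sum_jw_j(\bot),\quad \Phi=\alpha A+B .$$

To analyze a state, split each candidate into at most $n+1$ co-located *copies* of positive mass, so that $x_{ij}\in\{0,y_i\}$. Copies are merged again after each step. Let $F_j$ be the set of copies serving $j$, and $S_i$ the set of points served by copy $i$. Thus $y(F_j)=s_j$.

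### 4.1 Closing a fractional center

A *plan* for copy $i$ consists of numbers $q_i(t)\in[0,y_t]$ for all copies $t$, and numbers $u_i(j,t)\in[0,q_i(t)]$ for $j\in S_i$ and $t\notin F_j$, such that
$$\sum_tq_i(t)\le1,\qquad \sum_{t\notin F_j}u_i(j,t)=s_j-q_i(F_j)\quad(j\in S_i).\tag{1}$$
Here $q_i(t)$ will be the rate at which $t$ closes $i$, and $u_i(j,t)$ the part of that rate at which $j$ is sent to $t$. The *price* of the plan is
$$P_i=\sum_{j\in S_i}\sum_{t\notin F_j}u_i(j,t)\left(\|t-j\|^2-\alpha\|i-j\|^2\right).$$
A cheapest plan can be found by linear programming.

**Lemma 2.** *The cheapest plans satisfy $\sum_iy_iP_i\le(\alpha-1)A$.*

*Proof.* Put $m_j=\sum_{t\in F_j}y_t(t-j)$ and $E_j=\|m_j\|^2+\eta_jA_j$. Define the nonnegative quadratic form
$$Q_i(j,t)=0.07\|j-i\|^2-0.4\langle j-i,t-i\rangle+1.09\|t-i\|^2 .$$
We will show that every copy $i$ has a plan with
$$P_i\le\sum_{j\in S_i}\Big(1.78E_j+\sum_{t\in F_j}y_tQ_i(j,t)\Big).\tag{2}$$
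This suffices. Expanding around $j$ gives
$$\sum_{i,t\in F_j}y_iy_tQ_i(j,t)=0.07s_jA_j+1.78\left(s_jA_j-\|m_j\|^2\right).$$
Adding $1.78s_jE_j\le1.78E_j$ gives at most $1.85A_j$, and we sum over $j$.

Fix $i$, place it at the origin, and write $S=S_i$. If $S$ is empty, take $q=0$. Otherwise let $T=\bigcup_{j\in S}F_j$. For $t\in T$, let $O_t=S\cap S_t$ and $N_t=S\setminus S_t$. Set $q_t=0$ outside $T$.

*A balanced plan.* For $\lambda\in[0,1]^S$ define
$$q_t=\frac{y_t|O_t|}{|O_t|+\lambda(N_t)+\tau}\qquad(t\in T),$$
where $\tau\ge0$ is the least value for which $q(T)\le1$. Both $\tau$ and $q$ are continuous in $\lambda$. The map $\lambda_j\mapsto s_j-(1-\lambda_j)q(F_j)$ sends $[0,1]^S$ to itself. By Brouwer's theorem it has a fixed point, at which
$$\lambda_j\,(1-q(F_j))=s_j-q(F_j).\tag{3}$$

Let $\Lambda=\lambda(S)$. Sum the identity $(y_t-q_t)|O_t|=q_t(\lambda(N_t)+\tau)$ over $t$ and use (3). The result is $\Lambda(1-q(T))=\tau q(T)$. If $\tau>0$, then $q(T)=1$, which contradicts this equation. Hence
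$$\tau=0,\qquad\Lambda(1-q(T))=0,\qquad(y_t-q_t)|O_t|=q_t\lambda(N_t).\tag{4}$$
So $q$ and $u(j,t)=\lambda_jq_t$ form a plan. If $\Lambda=0$, its price is zero and (2) holds. From now on assume $\Lambda>0$, so that $q(T)=1$.

Define
$$\nu=\frac1\Lambda\sum_{j\in S}\lambda_j\,j,\qquad p_t=1-\frac{q_t}{y_t},\qquad h_{jt}=\lambda_j+(1-\lambda_j)p_t\in[0,1].$$
Let $\sum_{\rm in}$ denote summation over $j\in S$, $t\in F_j$ with weight $y_t$. Let $\sum_{\rm out}$ denote summation over $j\in S$, $t\in T\setminus F_j$ with weight $\lambda_jq_t$. By (3) and (4), for all functions $f$ and $g$,
$$\sum\nolimits_{\rm out}\big(f(j)+g(t)\big)=\sum\nolimits_{\rm in}p_t\big(f(j)+g(t)\big).\tag{5}$$
The same equations give
$$(1-\lambda_j)\sum_{t\in F_j}y_tp_t=\lambda_j\eta_j,\qquad\sum_{t\in F_j}y_th_{jt}=\lambda_j,\qquad\sum_{j\in O_t}y_th_{jt}=\Lambda q_t.\tag{6}$$

*The mean $\nu$.* Let
$$e_j=\sum_{t\in F_j}y_th_{jt}(t-j)=\lambda_jm_j+(1-\lambda_j)\sum_{t\in F_j}y_tp_t(t-j).$$
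By Cauchy–Schwarz and (6), the last term has squared norm at most $\lambda_j(1-\lambda_j)\eta_jA_j$. A second application of Cauchy–Schwarz gives $\|e_j\|^2\le\lambda_jE_j$. Therefore
$$1.4\langle\nu,e_j\rangle+1.78E_j\ge-\tfrac{0.49}{1.78}\,\lambda_j\|\nu\|^2 .$$
Sum this over $j\in S$ and put $E=\sum_{j\in S}E_j$. We have $\sum_je_j=\sum_{\rm in}h_{jt}t-\Lambda\nu$ and $1.4-0.49/1.78>10/9$. Hence
$$1.78E+\sum\nolimits_{\rm in}h_{jt}\left(1.4\langle\nu,t\rangle-\tfrac{10}9\|\nu\|^2\right)\ge0.\tag{7}$$

*The cross term.* The price equals $\sum_{\rm out}\left(\|t\|^2-1.85\|j\|^2-2\langle t,j\rangle\right)$. Split its last term in proportions $1-\theta_t$ and $\theta_t$, where $\theta_t=0.9p_t$. For the first part,
$$-2(1-\theta_t)\langle t,j\rangle\le1.2(1-\theta_t)^2\|t\|^2+0.85\|j\|^2 .$$
For the second part, (6) gives
$$q_t\sum_{j\in N_t}\lambda_j\,j=\sum_{j\in O_t}y_t\big(h_{jt}\nu-(1-p_t)\lambda_j\,j\big),$$
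and so
$$-2\sum\nolimits_{\rm out}\theta_t\langle t,j\rangle=2\sum\nolimits_{\rm in}\theta_t(1-p_t)\lambda_j\langle t,j\rangle-2\sum\nolimits_{\rm in}h_{jt}\theta_t\langle t,\nu\rangle .$$
Adding (7) and completing the square in $\nu$ shows that
$$-2\sum\nolimits_{\rm in}h_{jt}\theta_t\langle t,\nu\rangle\le1.78E+\sum\nolimits_{\rm in}0.9(0.7-\theta_t)^2\|t\|^2 .$$

Combine these bounds using (5). The right side of (2) exceeds the price by at least
$$\sum\nolimits_{\rm in}\Big(\psi(p_t)\|t\|^2+(0.07+p_t)\|j\|^2-2\big(0.2+0.9p_t(1-p_t)\lambda_j\big)\langle t,j\rangle\Big),$$
where $\psi(p)=1.09-p-1.2p(1-0.9p)^2-0.9(0.7-0.9p)^2$. Direct expansion gives
$$\begin{aligned}&(0.07+p)\,\psi(p)-\big(0.2+0.9p(1-p)\big)^2\\&\quad=0.00543(1-p)+0.00494p+p(1-p)\left(0.21487-1.20096p+1.782p^2\right).\end{aligned}$$
The last quadratic has negative discriminant, so the whole expression is positive on $[0,1]$. Since $0\le\lambda_j\le1$, every summand above is nonnegative. This proves (2). □

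The plans define two kinds of *moves*, each with a rate.

- **Opening $t$**, at rate $y_t$. Add $t$ to $Z$ and multiply each $y_i$ by $1-q_i(t)/y_t$. Every $j\in S_t$ replaces its whole assignment by unit settled mass at $t$. Every other $j$ loses pending mass $y_iq_i(t)/y_t$ at each $i\in F_j$. It settles $y_iu_i(j,t)/y_t$ of this mass at $t$, and the rest in proportion to its old measure $w_j$.
- **Closing $i$**, at rate $1-\sum_tq_i(t)$. Set $y_i=0$. Every $j\in S_i$ settles the lost mass in proportion to $w_j$.

Moves of rate zero are omitted. By (1), mass passes from $i\in F_j$ to multiples of $w_j$ at total rate $y_i\eta_j$. In particular this never happens when $w_j=0$, so the moves are well defined.

Let $r_e$ be the rate of move $e$, and let a subscript $e$ denote values after that move. Put $\Delta_e=(\chi_e+Y_e-Y,\ \Omega_e-\Omega)$, where $\chi_e$ is 1 for an opening and 0 for a closing.

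**Lemma 3.** *The moves have the following properties.*

1. *$\sum_er_e\Delta_e=0$, $\ \sum_er_e(A_e-A)\le-A$, and $\sum_er_e(\Phi_e-\Phi)\le0$.*
2. *For a set $\mathcal E$ of moves, let $v=\sum_{e\in\mathcal E}r_e\Delta_e$. Some fractional solution opens $|Z|+Y+v_1/2$, discards $\Omega+v_2/2$, and costs at most $2\Phi$.*

*Proof.* Openings have total rate $Y$, and each $y_i$ decreases at rate $y_i$. The old measure $w_j$ is erased at rate $s_j$, and is added at rate $\sum_{i\in F_j}y_i=s_j$. These two effects cancel, so $\sum_e r_e\Delta_e=0$. Moreover, by (1),
$$\sum_er_e(A_e-A)=-A-\sum_{i,j,t}y_iu_i(j,t)\|i-j\|^2,$$
$$\sum_er_e(B_e-B)=A+\sum_{i,j,t}y_iu_i(j,t)\|t-j\|^2 .$$
Part 1 now follows from Lemma 2.

For part 2, add to the state $r_e/2$ times the change made by each $e\in\mathcal E$. Each $x_{ij}$ with $i\in F_j$ loses at most a fraction $(s_j+1)/2\le1$ of its value, and at least the fraction lost by $y_i$. Each old $w_j$ loses at most half. The opening of $t$ sends mass at most $y_t/2$ from any point to the newly opened $t$.

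We therefore obtain a fractional solution by opening $Z$ fully and giving each $t$ opened in $\mathcal E$ an additional value $y_t/2$. The solutions for $\mathcal E$ and its complement have nonnegative potentials, whose sum is at most $2\Phi$ by part 1. Cost is at most potential. □

### 4.2 Exactly z outliers with a few extra centers

The next lemma rounds a state. Its large constant multiplies only the pending cost.

**Lemma 4.** *From any state one can compute at most $|Z|+Y+4$ centers, and a fractional assignment to them that discards at most $\Omega$ and costs at most $100A+B$.*

*Proof.* Let $\hat d_{ij}$ be $\|i-j\|$ rounded up to a power of two, with zero unchanged. Each point is *partial* or *full*. Initially the full points are those with $s_j=1$. A full point has radius $D_j=\max_{i\in F_j}\hat d_{ij}$ and inner set $I_j=\{i\in F_j:\hat d_{ij}<D_j\}$.

We maintain disjoint sets of copies, called *anchors*, each with a radius. To *offer* $F_j$, do nothing if it meets an anchor of radius at most $D_j$. Otherwise delete the anchors it meets and make it an anchor of radius $D_j$. Start by offering $F_j$ for every full point.

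Keeping $B_j,w_j,\eta_j,Y,\Omega$ fixed, minimize
$$\sum_{j\text{ partial}}\Big(25\sum_{i\in F_j}y_i\hat d_{ij}^2+(1-y(F_j))\frac{B_j}{\eta_j}\Big)+25\sum_{j\text{ full}}\Big(\sum_{i\in I_j}y_i\hat d_{ij}^2+(1-y(I_j))D_j^2\Big)$$
over $0\le y\le1$, subject to the following constraints.

- $y(F_j)\le1$ for partial $j$, and $y(I_j)\le1$ for full $j$.
- Every anchor has mass 1.
- $\sum_iy_i\le Y$ and $\sum_{j\text{ partial}}(1-y(F_j))\,w_j(\bot)/\eta_j\le\Omega$.

After unused copies are dropped, the given $y$ is feasible and has value at most $100A+B$.

Take an optimal vertex. If $y(F_j)=1$ for a partial point, make it full and offer $F_j$. If $y(I_j)=1$ for a full point, replace $F_j$ by $I_j$, update $D_j$ and $I_j$, and offer $F_j$. Either change preserves the feasibility and the value of $y$. Solve again and repeat. After polynomially many rounds, neither change applies.

Suppose the final vertex has $f$ fractional coordinates. Each anchor contains none of them or at least two, so $f\le f/2+2$, that is, $f\le4$. Open $Z$ and the support of $y$.

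For a full point $j$, the set $F_j$ is joined to a surviving anchor by a chain of intersecting past or present anchors, of radii at most $D_j,D_j/2,D_j/4,\dots$. So an open center lies within $D_j+2(D_j+D_j/2+\cdots)=5D_j$ of $j$. Assign mass $y_i$ of $j$ to each $i\in I_j$, and the rest to that center. For a partial point, assign $y_i$ to each $i\in F_j$, and the rest in proportion to $w_j$. The cost is at most the objective value. □

**Lemma 5.** *There is a constant $c=c(\varepsilon)$ and a polynomial-time algorithm that, with probability at least $\varepsilon/5$, finds $C$ with $|C|\le k+c$ and $\phi_z(C)\le(\alpha+O(\varepsilon))\,\mathrm{OPT}_k$.*

*Proof.* Set
$$H=\lceil\ln(100/\varepsilon)\rceil,\qquad M=\frac{30}\varepsilon,\qquad\zeta=\frac{\varepsilon^5}{320HM},\qquad c_0=\Big\lceil\frac{160HM}{\varepsilon\zeta}\Big\rceil .$$
Start from a cheapest fractional solution that opens at most $k$ and discards at most $z$. Regard it as a state with $Z=\emptyset$, and call its cost $\mathrm{LP}\le\mathrm{OPT}_k$.

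*The norm.* For $v\in\mathbb R^2$, let $L(v)$ be the least cost of a fractional solution that opens at most $k+c_0+v_1$ and discards at most $z+v_2$, or $\infty$ if none exists. The function $L$ is convex and $L(0)\le\mathrm{LP}$. Hence
$$\mathcal K=\{v:\ L(v)\le2\,\mathrm{LP}\ \text{ and }\ L(-v)\le2\,\mathrm{LP}\}$$
is a symmetric polytope containing 0. It is the unit ball of a norm $\|\cdot\|_{\mathcal K}$ on its linear span. This norm can be evaluated by linear programming.

*The process.* We maintain a vector $\Delta$, initially zero. A move $e$ with $\|\Delta_e\|_{\mathcal K}>\zeta$ is *shortened* by the factor $\kappa=\zeta/\|\Delta_e\|_{\mathcal K}$. This means that its vector $\Delta_e$ and its changes to $x,y,w$ are multiplied by $\kappa$, and its rate is divided by $\kappa$. Its center, if it has one, is still added to $Z$. The result is again a state, and part 1 of Lemma 3 still holds.

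Let $N=\lceil k+(n+1)|\mathcal F|+16M/\zeta\rceil$. In each of $HN$ steps, recompute the moves and perform at most one, choosing each with probability equal to its rate divided by $N$. Add its vector to $\Delta$. Abort as soon as $\Phi>M\cdot\mathrm{LP}$, or $\|\Delta\|_{\mathcal K}>1$, or more than $c_0$ shortened moves have occurred. Until then,
$$|Z|+Y\le k+c_0+\Delta_1,\qquad\Omega\le z+\Delta_2.\tag{8}$$

*The moves have bounded total length.* Consider a state before any abort. Let $v=\sum_{e\in\mathcal E}r_e\Delta_e$ for any set $\mathcal E$ of moves. Part 2 of Lemma 3, applied to $\mathcal E$ and to its complement, together with (8), gives $L(\Delta\pm v/2)\le2M\cdot\mathrm{LP}$. Since $L(-\Delta)\le2\,\mathrm{LP}$, convexity gives $L(\pm v/4)\le(M+1)\mathrm{LP}$. Interpolating with $L(0)\le\mathrm{LP}$ gives $\|v\|_{\mathcal K}\le4M$. In particular, every $\Delta_e$ lies in the span of $\mathcal K$.

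By Auerbach's lemma, there are linear functionals $\ell_1,\ell_2$ on this span with
$$\max(|\ell_1|,|\ell_2|)\le\|\cdot\|_{\mathcal K}\le|\ell_1|+|\ell_2|.$$
Taking $\mathcal E=\{e:\ell_b(\Delta_e)>0\}$ for $b=1,2$ and using $\sum_er_e\Delta_e=0$, we get
$$\sum_er_e|\ell_b(\Delta_e)|\le8M,\qquad\sum_er_e\|\Delta_e\|_{\mathcal K}\le16M.$$
Shortening does not change these sums. So the shortened moves have total rate at most $16M/\zeta$. The total rate of all moves is thus at most $N$, and the process is well defined.

*Success probability.* Freeze the process if it aborts. Each of the following events has probability at most $\varepsilon/10$.

- $\Phi$ exceeds $M\cdot\mathrm{LP}$. Indeed, $\Phi$ is a nonnegative supermartingale starting at $\alpha\,\mathrm{LP}$.
- More than $c_0$ shortened moves occur. Their expected number is at most $16HM/\zeta$.
- The final $\Delta$ has $\|\Delta\|_{\mathcal K}>\varepsilon^2$. Each $\ell_b(\Delta)$ is a martingale with variance at most $8HM\zeta$, so $\mathbb E\|\Delta\|_{\mathcal K}^2\le32HM\zeta$.

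These events cover all aborts. Counting aborted runs as zero, the final $A$ has expectation at most $e^{-H}\mathrm{LP}$. So the final $\Phi+100A$ has expectation at most $(\alpha+\varepsilon)\mathrm{LP}$. By Markov's inequality, with probability at least $\varepsilon/2-3\varepsilon/10=\varepsilon/5$, none of the three events occurs and
$$100A+B\le\Gamma:=(1+\varepsilon)(\alpha+\varepsilon)\,\mathrm{LP}.$$

*Repair.* Apply Lemma 4. We may assume that its assignment uses nearest centers and discards the farthest mass, so that at most one point is partly discarded. Open a center at that point and keep the point. By (8), we now have an integral solution with at most $k+c_0+5+\Delta_1$ centers, at most $z+\Delta_2$ outliers, and cost at most $\Gamma$. Move each of its inliers onto its center, and call the resulting instance $X'$.

Since $\|\Delta\|_{\mathcal K}\le\varepsilon^2$, we have $L(-\Delta/\varepsilon^2)\le2\,\mathrm{LP}$. Mix the integral solution and a solution attaining $L(-\Delta/\varepsilon^2)$ in proportions $1:\varepsilon^2$. The terms in $\Delta$ cancel, so the mixture opens at most $k+c_0+5$ and discards at most $z$. On $X'$ it costs at most $\varepsilon^2(2\Gamma+4\,\mathrm{LP})$.

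Apply Lemma 4 to this mixture on $X'$, with $Z=\emptyset$. It gives a set $C$ of at most $k+c_0+9$ centers. Since $z$ is an integer, $C$ has cost $O(\varepsilon^2)\mathrm{LP}$ on $X'$ with $z$ whole points discarded. Moving the points back, the triangle inequality gives
$$\sqrt{\phi_z(C)}\le\sqrt\Gamma+O(\varepsilon)\sqrt{\mathrm{LP}}.$$

*Precision.* To keep the numbers short, round $x,y,w$ down to polynomially many bits after each step, and settle the lost mass at one fixed additional center. This does not increase $A$, $Y$ or $\Omega$. It increases $\Phi$ by a negligible fraction of $\mathrm{LP}$, which is positive because $\mathrm{OPT}>0$. The additional center raises each center count above by one. □

### 4.3 Removing the extra centers

**Lemma 6.** *Fix $\varepsilon$ and an integer $c\ge1$, and let $k>c$. There is a polynomial-time algorithm such that one of the following holds.*

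1. *$\mathrm{OPT}_{k-c}\le(1+O(\varepsilon))\,\mathrm{OPT}_k$.*
2. *With probability at least $\varepsilon/2$, the algorithm finds $C$ with $|C|\le k$ and $\phi_z(C)\le(5/2+O(\varepsilon))\,\mathrm{OPT}_k$.*

*The constants in $O(\varepsilon)$ do not depend on $c$.*

*Proof.* Fix an optimal set $C^*$ of $k$ distinct centers and its $n-z$ inliers. For $a\in C^*$, let $n_a$ be the number of inliers it serves, and $D_a$ its distance to the nearest other center. Guess $U\in[\mathrm{OPT},2\,\mathrm{OPT}]$, and put $\mu=\varepsilon^4/(32c)$. Every guess in this proof ranges over polynomially many values, and the algorithm tries them all.

*Sites.* For $p\in\mathcal F$, let $r(p)$ be the least $r$ such that the closed ball of radius $r$ around $p$ contains at least $\mu U/r^2$ points. Scan $\mathcal F$ by increasing $r(p)$, and make $p$ a *site* if no earlier site lies within $4r(p)$. The balls of the sites are disjoint.

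Let $a(s)$ be a center of $C^*$ nearest to site $s$. Call $s$ *principal* if $\|s-a(s)\|\le2r(s)$. Each center equals $a(s)$ for at most one principal site.

*A reserve of outliers.* Order the nonprincipal sites by $\|s-a(s)\|+r(s)$. Let $\mathcal G$ consist of the first $\lceil12/\mu\rceil$ of them, and let $R$ be this quantity for the last one. If there are fewer, let $\mathcal G$ contain them all and put $R=\infty$. Let $W=\{a(s):s\in\mathcal G\}$.

Every point in the ball of a nonprincipal site $s$ is farther than $r(s)$ from $C^*$. So at most $2/\mu$ such balls have half or more of their points among the inliers. If $R<\infty$, at least $10/\mu$ balls of $\mathcal G$ therefore contain at least $\mu U/(2R^2)$ outliers each. Hence
$$\text{at least }5U/R^2\text{ outliers of }C^*\text{ lie within distance }R\text{ of }W.\tag{9}$$

*The first alternative.* Put $D'_a=\min(D_a,R)$, and call $a\notin W$ *light* if $n_a(D'_a)^2\le\varepsilon^2U/c$. Suppose at least $2c$ centers are light. With ties broken consistently, the nearest-neighbor graph of $C^*$ is a forest. Two-color it and remove $c$ light centers of one color. Their nearest neighbors survive.

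If a removed center has $D_a\le R$, send its cluster to its nearest neighbor. Otherwise discard its cluster and keep the same number of points from (9). At most $\varepsilon^2U/R^2$ such points are needed. The new cost is at most $(\sqrt{\mathrm{OPT}}+\varepsilon\sqrt U)^2+\varepsilon^2U$, which gives the first alternative. From now on assume that fewer than $2c$ centers are light.

*Cleaning the sites.* Let $V$ consist of $W$, the light centers, and the centers whose clusters cost more than $\mu U$. Its size is bounded by a constant.

For $a\in C^*\setminus V$, at least half of the cluster lies within $\sqrt{2\mu U/n_a}$ of $a$. Thus $r(a)\le\sqrt{2\mu U/n_a}\le\varepsilon D'_a/4$, and some site $s_a$ satisfies
$$\|s_a-a\|\le\varepsilon D'_a\tag{10}$$
and $r(s_a)\le\varepsilon D'_a/4$. Here $a(s_a)=a$. The site $s_a$ is principal, because otherwise it would belong to $\mathcal G$ and put $a$ in $W$.

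Guess $R$, $V$, $\mathcal G$, and the principal sites with $a(s)\in V$. Delete those principal sites, the sites of $\mathcal G$, and all sites with $r(s)>\varepsilon R$. Then add each $a\in V$ as a site $s_a=a$.

The sites are now the $s_a$ for $a\in C^*$, which all satisfy (10), together with *far* sites at distance at least $(1-\varepsilon)R$ from $C^*$. Every far site is at distance at least $R'=(1-2\varepsilon)R$ from every $s_a$. If $R=\infty$, there are no far sites.

*Random cells.* Each point $j$ orders the sites by distance from itself. It *lists* those that are at distance at least $R'$ from all earlier sites in this order. For a listed site $s$, put $\gamma_s=\|j-s\|^2/(R')^2$. Point $j$ chooses $s$ with probability $\pi(\gamma_s)$, where
$$\pi(\gamma)=\frac{1-5\gamma/2}{1-\gamma}\quad\text{for }\gamma<2/5,\qquad\pi(\gamma)=0\quad\text{otherwise}.$$
Any remaining probability goes to the nearest site. If $R=\infty$, the point simply chooses its nearest site.

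These probabilities sum to at most 1. To see this, suppose $m\ge1$ listed sites have $\gamma_s<2/5$. The sum of their pairwise squared distances is at least $\binom m2(R')^2$ and at most $m\sum_s\|j-s\|^2$. So their mean $\gamma_s$ is at least $(m-1)/(2m)$. Since $\pi$ is concave and decreasing on $[0,2/5]$,
$$\sum_s\pi(\gamma_s)\le m\,\pi\Big(\frac{m-1}{2m}\Big)=\frac{m(5-m)}{2(m+1)}\le1 .$$

The points choosing a given site form its *cell*. The algorithm opens $V$, selects at most $k-|V|$ cells, and opens one candidate for each selected cell. A point may use $V$ or the center of its own cell. A dynamic program over the cells, indexed by the numbers of centers opened and points kept, finds the cheapest such solution that keeps $n-z$ points.

*Cost.* We bound the solution that gives center $a$ to the cell of $s_a$, for every $a\in C^*$. For an inlier $j$, let $s_a$ be the first site in its order that is not far. This site is listed, since all earlier sites are far. Charge $j$ the amount $\min(\|j-a\|^2,R^2)$ if it chooses $s_a$, and $R^2$ otherwise. Let $b$ be the center of $C^*$ nearest to $j$, and put $d_j=\|j-b\|$.

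Suppose $d_j\le D'_b/4$. By (10), $s_b$ is the nearest site to $j$. Every other listed site is at distance at least $(3/4-3\varepsilon)R$ from $j$, and so has probability zero. The charge is therefore $d_j^2$.

Suppose instead $d_j>D'_b/4$. Then $\|j-s_a\|\le\|j-s_b\|\le(1+4\varepsilon)d_j$. If $a\ne b$, then $D_a\le2\|j-a\|$, so (10) gives $\|j-a\|\le\|j-s_a\|/(1-2\varepsilon)$. In all cases both $\|j-s_a\|$ and $\|j-a\|$ are at most $d'_j=(1+4\varepsilon)d_j/(1-2\varepsilon)$.

For $R=\infty$ the charge is then at most $(d'_j)^2$. For finite $R$, put $\gamma=(d'_j/R')^2$. Point $j$ chooses $s_a$ with probability at least $\pi(\gamma)$, so its expected charge is at most
$$R^2\big(1-(1-\gamma)\pi(\gamma)\big)\le\tfrac52\gamma R^2=\big(\tfrac52+O(\varepsilon)\big)d_j^2 .$$

By Markov's inequality, with probability at least $\varepsilon/2$ the total charge is at most $(5/2+O(\varepsilon))\mathrm{OPT}\le5U$. Then at most $5U/R^2$ inliers are charged $R^2$. Replace them by distinct points from (9), served by $W\subseteq V$. The result is feasible for the dynamic program and costs no more than the total charge. □

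### 4.4 Completing the proof

*Proof of Theorem 1.* Take $c$ from Lemma 5. If $k\le c$, search exhaustively. Otherwise run Lemma 5 with $k-c$ in place of $k$, and run Lemma 6. In either alternative of Lemma 6, one of the two algorithms finds at most $k$ centers of cost at most $(\alpha+O(\varepsilon))\mathrm{OPT}$, with probability at least $\varepsilon/5$. Repeat $O(\varepsilon^{-1}\log n)$ times, keep the best solution, and rescale $\varepsilon$.

For unrestricted centers, let $\mathcal F$ consist of the means of all $g$-tuples from $X$, where $g=\lceil1/\varepsilon\rceil$. The mean of $g$ independent uniform points of a cluster has expected cost $1+1/g$ times that of its centroid [11]. So this restriction loses a factor of at most $1+\varepsilon$. □

**Corollary 7.** *Fix $\varepsilon>0$ and let $0<\delta<1$. With constant probability and in time $d\cdot\mathrm{poly}(k/\delta)$, one can find $k$ centers whose cost with at most $z+\delta n$ outliers is at most $2.85+\varepsilon$ times the unrestricted optimum with $z$ outliers.*

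*Proof.* If $\delta n<1$, apply Theorem 1 directly. Otherwise draw $m=\Theta(kg\delta^{-2}\log(kg/\delta))$ independent uniform samples, and let $\mathcal F$ consist of the means of their $g$-tuples.

Let $G_C(u)$ be the fraction of $X$ at squared distance greater than $u$ from $C$. Then
$$\phi_z(C)/n=\int_0^\infty\big(G_C(u)-z/n\big)_+\,du,\tag{11}$$
and we use this formula for fractional $z$ as well.

A set of $k$ candidates is determined by $kg$ sample indices, and the other samples are independent of it. The empirical distribution function of $m'$ independent samples has uniform error greater than $\xi$ with probability at most $2e^{-2m'\xi^2}$ [15]. Take a union bound over the $m^{kg}$ choices of indices. With probability at least $0.95$, every $G_C$ is uniformly within $\delta$ of its sample version.

With probability at least $0.95$, every optimal cluster of size at least $\delta n/k$ receives $g$ samples. Use the mean of the first $g$ as its center, and discard the smaller clusters. Apply [11] and Markov's inequality to the excess cost. With overall probability at least $0.9$, some $C^\circ\subseteq\mathcal F$ of size at most $k$ has $\phi_{z+\delta n}(C^\circ)$ at most $1+20\varepsilon$ times the unrestricted optimum.

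Apply Theorem 1 to the sample with $\min\{m,\lceil(z/n+2\delta)m\rceil\}$ outliers. Using (11) twice, its output $C$ satisfies
$$\phi_{z+4\delta n}(C)\le(\alpha+\varepsilon)\,\phi_{z+\delta n}(C^\circ).$$
Round the number of outliers up, and rescale $\varepsilon$ and $\delta$. □

## 5 Conclusion and open questions

Robust k-means in Euclidean space has a polynomial-time $(2.85+\varepsilon)$-approximation that respects both budgets. With $\delta n$ additional outliers, the centers can be found in time polynomial in $k$, and all points can then be labeled in time $O(ndk)$. This is the kind of running time asked for in [9], although our centers are not chosen from their sample.

We do not claim that 2.85 is optimal. Any better constant in Lemma 2, down to $5/2$, would carry over to Theorem 1. It also remains open whether our ratio can be reached with an exponent independent of $\varepsilon$, or by an algorithm fast enough for practical seeding.
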